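# Prize-collecting forest problems with penalties on components

Claude

*Autonomous unpublished manuscript*

## Abstract

We study prize-collecting forest problems in which the penalty is charged on the connected components of the solution. In a basic case, every vertex carries a vector of supplies and demands, and every component pays the norm of its total. Such penalties lie outside the submodular framework of Sharma, Swamy, and Williamson [SSW07], because they violate its union and complement properties. We replace these two properties by triangle inequalities. The resulting class contains their penalties, as well as every sum over components of a nonnegative symmetric subadditive set function. Given a value oracle for a penalty in this class, we obtain a randomized primal-dual 5-approximation algorithm and a deterministic LP rounding algorithm with the same guarantee. The factor 2 known for the original framework does not extend: polynomially many oracle calls cannot give a factor $16/7-\epsilon$. On trees, where the original problem can be solved exactly, we give a 2.32-approximation algorithm and rule out $2-\epsilon$ in the same oracle model.

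## 1 Introduction and related work

In a prize-collecting network design problem, one weighs the cost of edges against a penalty for the connections left unmade. Bienstock et al. [BGSW93] approximated the prize-collecting Steiner tree problem by LP rounding. Goemans and Williamson [GW95] gave a primal-dual 2-approximation algorithm for it, and another for all constrained forest problems defined by proper functions. Hajiaghayi and Jain [HJ06] obtained factors 3 and 2.54 for penalties on pairs of vertices.

Sharma, Swamy, and Williamson [SSW07] extended the last two guarantees to a monotone submodular penalty on the family of violated sets. Their *union* and *complement* properties say that once some sets have been paid for, everything obtainable from them by unions and complements is free. We call their functions *closed penalties*. To our knowledge, the best published factor for closed penalties is 2. It is due to Ahmadi et al. [AGH+25], who build on their algorithm for pair penalties [AGH+24]. Qian, Umboh, and Williamson [QUW18] treat the online problem. The algorithms for closed penalties all assume the two properties, and it is remarked in [SSW07] that the arguments there seem to need them.

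These properties exclude a simple way of charging for a disconnected network, which is to charge each component separately. Suppose that vertex $v$ has a supply or demand $a_v$, and that a component $C$ pays $|\sum_{v\in C}a_v|$ for its imbalance. This is a soft version of the point-to-point connection problem of [GW95], yet no closed penalty approximates it within any factor (Section 2.3). Other component conditions have been studied, such as the hard constraint that each component have nonnegative total [HKKN11] and a fixed charge per component under a budget [LZ26]. We know of no earlier constant-factor algorithm for the imbalance penalty.

In this paper we ask what happens if a derived set need not be free, but only *no more expensive than the sets it is derived from*. We show that a constant factor remains achievable, and that the best constant is strictly larger than 2.

Our model is as follows. We are given an undirected graph $G=(V,E)$ with $n$ vertices and costs $c_e\ge0$. A *subpartition* is a family of disjoint nonempty subsets of $V$, and the penalty $\pi$ is a function on subpartitions. We write $\mathcal S+A$ for $\mathcal S\cup\{A\}$, and $\pi_{\mathcal S}(A)=\pi(\mathcal S+A)-\pi(\mathcal S)$. Let $\mathcal C(F)$ be the partition of $V$ into the components of $(V,F)$. The goal is to find $F\subseteq E$ minimizing
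$$c(F)+\pi(\mathcal C(F)).$$
We call $\pi$ *triangular* if the following hold whenever $\mathcal S$ is a subpartition and $A,B$ are nonempty sets, disjoint from each other and from the members of $\mathcal S$.

- (Emptyset property) $\pi(\emptyset)=0$.
- (Monotonicity) $\pi_{\mathcal S}(A)\ge0$.
- (Submodularity) $\pi_{\mathcal S}(A)\le\pi_{\mathcal R}(A)$ for every $\mathcal R\subseteq\mathcal S$.
- (Merging property) $\pi(\mathcal S+(A\cup B))\le\pi(\mathcal S+A+B)$.
- (Difference property) $\pi_{\mathcal S}(B)\le\pi_{\mathcal S}(A\cup B)+\pi_{\mathcal S}(A)$.

The first three properties come from [SSW07], and are required whether or not a second set $B$ exists. The fourth says that buying an edge never raises the penalty. The fifth says that removing $A$ from a set raises the marginal cost of that set by at most the marginal cost of $A$. Our algorithms assume integer costs and penalties and a value oracle for $\pi$. Their running times are polynomial in the input size and in $\log\max\pi$.

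We give two 5-approximation algorithms for triangular penalties. The first is a randomized primal-dual algorithm that makes $O(n^2)$ oracle calls. The second is deterministic and rounds a fractional solution. On closed penalties both have guarantee 3 without using submodular function minimization; we do not improve the factor 2 for that subclass. When $G$ is a tree we obtain $2/(1-e^{-2})<2.32$. In the other direction, polynomially many oracle calls cannot give $16/7-\epsilon$ in general graphs or $2-\epsilon$ in trees, even for a sum over components of a symmetric subadditive function. If either of the last two properties is dropped, they cannot give any constant factor.

The main obstacle is that a union of tight dual families need no longer be tight. Our primal-dual algorithm therefore does not look for tight families. It stops a growing component at random, with probability inversely proportional to its marginal penalty. Rules of this kind go back to Pitt [Pit85] and to the harmonic algorithm of Raghavan and Snir [RS94]. On a path, our problem resembles the one-server problem with rejection [BIN14]. Stopping at the wrong set can unbalance later components, and the heart of the analysis is an inequality that bounds this damage (Lemma 4.1).

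Section 2 discusses the model. Sections 3 to 5 describe, analyze, and implement the primal-dual algorithm. Section 6 contains the LP rounding algorithm, Section 7 the algorithm for trees, and Section 8 the lower bounds.

## 2 Our model

We use two consequences of the definition. First, by monotonicity and merging, any subpartitions $\mathcal P,\mathcal Q$ satisfy
$$\pi(\mathcal Q)\le\pi(\mathcal P)\quad\text{if every member of $\mathcal Q$ is a union of members of $\mathcal P$.}\tag{2.1}$$
Second, submodularity gives $\pi(\mathcal S+A+B)\le\pi(\mathcal S)+\pi_{\mathcal S}(A)+\pi_{\mathcal S}(B)$. By the difference property,
$$\pi(\mathcal S+A+B)\le\pi(\mathcal S+(A\cup B))+\kappa\,\pi_{\mathcal S}(A)\tag{2.2}$$
then holds with $\kappa=2$. Throughout, $\kappa\in\{1,2\}$ denotes a known value for which (2.2) holds.

**2.1 Additive penalties.** Let $\rho:2^V\to\mathbb R_{\ge0}$ and $\pi(\mathcal S)=\sum_{S\in\mathcal S}\rho(S)$. This *additive* penalty is triangular exactly when
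$$|\rho(A\cup B)-\rho(B)|\le\rho(A)\quad\text{for all disjoint nonempty }A,B.\tag{2.3}$$
Our name is borrowed from the triangular set functions of measure theory [Pap95].

Every symmetric subadditive $\rho$ satisfies (2.3), since $V\setminus B$ is the disjoint union of $A$ and $V\setminus(A\cup B)$. This covers all nonnegative symmetric submodular functions, and so the pair penalties of [HJ06]. It also covers nonnegative combinations of proper functions, such as a charge for each component containing an odd number of terminals.

Condition (2.3) also holds for $\rho(S)=\|\sum_{v\in S}a_v\|$, where the $a_v$ lie in any normed abelian group. This models imbalance in any number of commodities, measured in any norm.

**2.2 The model of Sharma, Swamy, and Williamson.** A closed penalty is defined on all families of subsets of $V$. By [SSW07, Lemma 4.1], its value does not change when we close a family under unions and complements, or add a set with no connectivity requirement. Their objective is therefore $c(F)+\pi(\mathcal C(F))$.

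**LEMMA 2.1.** *The restriction of a closed penalty to subpartitions is triangular and satisfies (2.2) with $\kappa=1$.*

*Proof.* The families $\mathcal S+A+B$ and $\mathcal S+A+(A\cup B)$ have the same closure, and hence the same penalty. By monotonicity this penalty is at least $\pi(\mathcal S+(A\cup B))$, which is the merging property. By submodularity it is at most $\pi(\mathcal S+(A\cup B))+\pi_{\mathcal S}(A)$, which is (2.2) with $\kappa=1$. The difference property follows because $\pi(\mathcal S+B)\le\pi(\mathcal S+A+B)$. ∎

Sums of triangular penalties are triangular. So is $\phi\circ\pi$ whenever $\pi$ is triangular and $\phi$ is concave and nondecreasing with $\phi(0)=0$. For the difference property, note that $s\mapsto\phi(\pi(\mathcal S)+s)-\phi(\pi(\mathcal S))$ is nondecreasing and subadditive. Thus the model allows, for example, a closed penalty plus a capped total imbalance.

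**2.3 Imbalance is not a closed penalty.** Give $v_1,v_2,v_3,v_4$ the values $+1,-1,+1,-1$, and let each component pay the absolute value of its total. The partitions $\{v_1v_2,\,v_3v_4\}$ and $\{v_1v_4,\,v_2v_3\}$ have penalty 0, while their common refinement has penalty 4. A closed penalty that vanishes on two partitions vanishes on their common refinement, so none approximates this one.

The same example shows where the analysis of [SSW07] stops working. Let $S_i=\{v_1,\dots,v_i\}$, and charge a family the penalty of the partition it generates. Put dual value 2 on $S_1$ and 0 elsewhere. The families $\{S_1,S_2\}$ and $\{S_1,S_3\}$ both have penalty 2 and are tight, but their union has penalty 4.

**2.4 Both properties are needed.**

**PROPOSITION 2.1.** *If either the merging or the difference property is omitted, no algorithm making polynomially many oracle calls has a constant performance guarantee, even for additive penalties.*

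*Proof.* To omit the difference property, take a star with center $r$ and unit costs, and a uniformly random set $R$ of $k=\lceil\log^2n\rceil$ leaves. Set $\rho(S)=n$ if $r\in S$, $|S|\le n/2$, and $R\not\subseteq S$. Set $\rho(S)=0$ otherwise. This function is subadditive, and the optimum is at most $k$. Define $\bar\rho$ in the same way, but without the condition on $R$. Under $\bar\rho$ every solution costs at least $n/2-1$. A fixed set distinguishes $\rho$ from $\bar\rho$ with probability at most $2^{-k}$. Now take a union bound over the sets queried and the components returned in a run on $\bar\rho$. With probability $1-o(1)$, the algorithm pays at least $n/2-1$ on $\rho$.

To omit the merging property, take a complete graph with zero costs and a uniformly random set $R$ of $n/2$ vertices. Let $\rho$ be 0 on $R$ and $V\setminus R$, and 1 elsewhere. The difference property holds because $\rho(A)$ and $\rho(A\cup B)$ cannot both vanish. The optimum is 0, but polynomially many calls find $R$ with probability $o(1)$. ∎

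## 3 The primal-dual algorithm

We maintain a forest $F$, a subpartition $\mathcal D$ of sets that we have agreed to pay for, and variables $y_S\ge0$ satisfying
$$\sum_{S:\,e\in\delta(S)}y_S\le c_e\qquad\text{for all }e\in E.\tag{3.1}$$
Here $\delta(S)$ is the set of edges with exactly one end in $S$. An edge is *tight* if its constraint holds with equality. We impose no constraints on families of sets.

A vertex is *live* if it belongs to no member of $\mathcal D$. For a component $C$ of $F$, let $L(C)$ be its set of live vertices. The component is *active* if $L(C)\ne\emptyset$, and its *price* is then $m(C)=\pi_{\mathcal D}(L(C))$. To *mark* $C$ is to add $L(C)$ to $\mathcal D$.

**Algorithm 1.**

1. Set $F=\emptyset$, $\mathcal D=\emptyset$, and $y=0$.
2. While there is an active component:
   - (a) If some active component has price 0, mark it and begin the next iteration.
   - (b) Let $\varepsilon_1\in[0,\infty]$ be the largest amount that can be added to $y_C$ for all active $C$ without violating (3.1). Let $\varepsilon_2=\kappa\big/\sum_{C\text{ active}}1/m(C)$. Add $\varepsilon=\min\{\varepsilon_1,\varepsilon_2\}$ to $y_C$ for every active $C$.
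   - (c) Select at most one active component, selecting $C$ with probability $\varepsilon/(\kappa\,m(C))$. If a component is selected, mark it. Otherwise add to $F$ a tight edge leaving an active component.
3. Return the union $F'$ of all paths in $F$ whose two ends lie in the same member of $\mathcal D$.

The probabilities in step (c) sum to $\varepsilon/\varepsilon_2\le1$. If nothing is selected, then $\varepsilon=\varepsilon_1$, so the required tight edge exists. Each iteration merges two components or reduces the number of live vertices. Hence there are at most $2n-1$ iterations, and at the end $\mathcal D$ is a partition of $V$.

## 4 Analysis of the primal-dual algorithm

Fix an optimal solution $F^*$, of value OPT. We first prove an inequality about triangular penalties. We then bound the expected penalty of the algorithm by OPT, and the expected cost of its edges by $2\kappa\cdot\mathrm{OPT}$.

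**4.1 An inequality for laminar sequences.** Call $S_1,\dots,S_k$ a *laminar sequence* if

- for all $i<j$, either $S_i\subseteq S_j$ or $S_i\cap S_j=\emptyset$, and
- each *piece* $L_i=S_i\setminus(S_1\cup\dots\cup S_{i-1})$ is nonempty.

The *price* of $S_i$ is $m_i=\pi_{\{L_1,\dots,L_{i-1}\}}(L_i)$. The prices are nonnegative and sum to $\pi(\{L_1,\dots,L_k\})$.

**LEMMA 4.1.** *Let $S_1,\dots,S_k$ be a laminar sequence and $\mathcal P$ a partition of $V$. Let $I$ be the set of indices $i$ for which $S_i$ is not a union of members of $\mathcal P$. Then*
$$\sum_{i=1}^k m_i\le\pi(\mathcal P)+\kappa\sum_{i\in I}m_i.$$

*Proof.* Start with $\mathcal Q=\{L_1,\dots,L_k\}$, and process the indices $i\in I$ in decreasing order. If there is an index $j>i$ with $j\notin I$ and $S_j\supseteq S_i$, take the least one and merge $L_i$ into the member $B$ of $\mathcal Q$ that contains $L_j$. If there is none, delete $L_i$ from $\mathcal Q$.

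When the turn of $i$ comes, only pieces with larger indices have been touched, so $L_1,\dots,L_i$ are still members of $\mathcal Q$. Let $\mathcal S$ consist of the members other than $L_i$ and, in the case of a merge, $B$. Since $\mathcal S$ contains $L_1,\dots,L_{i-1}$, submodularity gives $\pi_{\mathcal S}(L_i)\le m_i$. A deletion thus lowers $\pi(\mathcal Q)$ by at most $m_i$. By (2.2) with $A=L_i$, a merge lowers it by at most $\kappa m_i$. At the end, therefore,
$$\pi(\mathcal Q)\ge\sum_{i=1}^km_i-\kappa\sum_{i\in I}m_i.$$

The final $\mathcal Q$ has one member $M_j\supseteq L_j$ for each $j\notin I$. The sets of the sequence that contain a vertex $v\in L_i$ are $S_i$ and the later sets containing $S_i$. So $v\in M_j$ exactly when $j$ is the least index outside $I$ with $v\in S_j$. That is,
$$M_j=S_j\setminus\bigcup_{l<j,\ l\notin I}S_l .$$
Every set on the right is a union of members of $\mathcal P$, and hence so is $M_j$. By (2.1), $\pi(\mathcal Q)\le\pi(\mathcal P)$. ∎

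When $\mathcal P=\mathcal C(F^*)$, we have $i\in I$ exactly when $\delta(S_i)\cap F^*\neq\emptyset$.

**4.2 The expected penalty is at most OPT.** Let $S_1,\dots,S_k$ be the marked components, in the order of marking. Since components only grow, this is a laminar sequence. Its pieces form the final $\mathcal D$, and $m_i$ is the price that $S_i$ had when it was marked.

**LEMMA 4.2.** *For every fixed family $\mathcal A\subseteq2^V$,*
$$\kappa\,\mathbb E\Big[\sum_{i:\,S_i\in\mathcal A}m_i\Big]=\mathbb E\Big[\sum_{S\in\mathcal A}y_S\Big].$$

*Proof.* Condition on the history before an iteration. Step (a) changes neither sum. Otherwise, each active $C\in\mathcal A$ adds $\varepsilon$ to the sum on the right. It adds $m(C)$ to the sum on the left with probability $\varepsilon/(\kappa\,m(C))$. Summing over the at most $2n-1$ iterations proves the claim. ∎

**LEMMA 4.3.** $\mathbb E[\pi(\mathcal C(F'))]\le\mathbb E[\pi(\mathcal D)]\le\mathrm{OPT}$.

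*Proof.* Each piece lies in one component of $F$, and so, by step 3, in one component of $F'$. The first inequality follows from (2.1).

For the second, let $\mathcal A=\{S:\delta(S)\cap F^*\ne\emptyset\}$. Summing (3.1) over $F^*$ gives $\sum_{S\in\mathcal A}y_S\le c(F^*)$ in every run. By Lemmas 4.1 and 4.2,
$$\mathbb E[\pi(\mathcal D)]\le\pi(\mathcal C(F^*))+\kappa\,\mathbb E\Big[\sum_{i:\,S_i\in\mathcal A}m_i\Big]\le\pi(\mathcal C(F^*))+c(F^*).\qquad∎$$

**4.3 Cost of edges.** We use the degree argument of [GW95].

**LEMMA 4.4.** *In every run, $c(F')\le2\sum_Sy_S$.*

*Proof.* The edges of $F'$ are tight, so $c(F')=\sum_Sy_S\,|F'\cap\delta(S)|$. It suffices to show that in each iteration the average of $|F'\cap\delta(C)|$ over the active components $C$ is at most 2.

Contract the components present at the start of the iteration. They are subtrees of the final forest $F$, so the edges of $F'$ between them form a forest $H$.

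An inactive component $C$ is a union of pieces. Indeed, all its vertices lie in pieces already created, and each of these pieces lies inside a current component. A path whose ends are in the same piece therefore crosses $\delta(C)$ an even number of times. Every edge of $F'$ is on such a path within $F'$, so $C$ does not have degree 1 in $H$.

Discard the isolated inactive nodes of $H$. The remaining forest has average degree at most 2, and its inactive nodes have degree at least 2. Hence the active nodes have average degree at most 2. ∎

**THEOREM 4.1.** *For every triangular penalty, Algorithm 1 with $\kappa=2$ returns a solution of expected value at most $5\cdot\mathrm{OPT}$. For a closed penalty, taking $\kappa=1$ gives at most $3\cdot\mathrm{OPT}$.*

*Proof.* Lemma 4.2 with $\mathcal A=2^V$ and Lemma 4.3 give $\mathbb E[\sum_Sy_S]=\kappa\,\mathbb E[\pi(\mathcal D)]\le\kappa\cdot\mathrm{OPT}$. By Lemmas 4.3 and 4.4, the expected value of $F'$ is at most $(2\kappa+1)\,\mathrm{OPT}$. ∎

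## 5 Implementation of the algorithm

An iteration needs $\pi(\mathcal D)$ and one more value for each active component, so the algorithm makes $O(n^2)$ oracle calls. For an additive penalty, the price of a component does not change while it is active, and $2n-1$ evaluations of $\rho$ suffice.

At most $2n-1$ variables $y_S$ are ever positive. In each iteration, $\varepsilon$ is either the slack of an edge divided by 1 or 2, or the rational number $\varepsilon_2$, which is determined by at most $n$ integer prices. The length of a common denominator for the $y_S$ thus grows by a polynomially bounded amount per iteration. The selection in step (c) can be made exactly, in expected polynomial time, from fair random bits.

## 6 An LP-rounding approach

We now obtain the same guarantee deterministically.

**6.1 A convex relaxation.** For a laminar sequence $\sigma=(S_1,\dots,S_k)$ and $x\in\mathbb R^E_{\ge0}$, define
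$$g_\sigma(x)=\sum_{i=1}^km_i\big(1-\kappa\,x(\delta(S_i))\big),\qquad g(x)=\max_\sigma g_\sigma(x).$$
The function $g$ is convex, piecewise linear, and nonincreasing. By Lemma 4.1, the incidence vector $x^*$ of $F^*$ satisfies $c\cdot x^*+g(x^*)\le\mathrm{OPT}$. Minimizing $c\cdot x+g(x)$ is therefore a relaxation of our problem. We never evaluate $g$, since the rounding uses only one of the functions $g_\sigma$.

**6.2 A rounding procedure.** Let $T$ be a rooted tree on $V$, and let $S_e$ be the set of vertices below an edge $e$ of $T$. For $X\subseteq E(T)$, list the sets $S_e$ with $e\in X$ by nondecreasing size, followed by $V$. This is a laminar sequence $\sigma(T,X)$ whose pieces are the components of $T-X$.

We use two known polynomial-time algorithms.

- Given $x\ge0$, one can find a tree $T$ on $V$ such that, for all $u\ne v$, the minimum $x$-capacity of a $u$–$v$ cut equals the least $x(\delta(S_e))$ over the edges $e$ of the $u$–$v$ path in $T$ [GH61].
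- Given disjoint groups of vertices, one can find a forest connecting each group whose cost is at most $2\,c\cdot x'$, for any $x'\ge0$ such that $x'(\delta(S))\ge1$ whenever $S$ splits a group [AKR95, GW95].

**LEMMA 6.1.** *Given a rational $x\ge0$, one can find in polynomial time a laminar sequence $\sigma$ and a solution of value at most $(2\kappa+1)(c\cdot x+g_\sigma(x))$.*

*Proof.* We round at a threshold, as in [BGSW93, SSW07]. Put $t=2/(2\kappa+1)$. Let $T$ be the Gomory–Hu tree of $x$, let $X=\{e\in E(T):x(\delta(S_e))<t\}$, and let $\sigma=\sigma(T,X)$.

Every cut that splits a piece of $\sigma$ has capacity at least $t$. Taking $x'=x/t$, we find a forest $F$ that connects each piece, with $c(F)\le(2\kappa+1)\,c\cdot x$.

Every set $S_i$ of $\sigma$ has $1-\kappa\,x(\delta(S_i))\ge1-\kappa t=1/(2\kappa+1)$. Together with (2.1), this gives $\pi(\mathcal C(F))\le\sum_im_i\le(2\kappa+1)\,g_\sigma(x)$. ∎

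**6.3 Finding a point to round.** We run the rounding inside the ellipsoid method, following Carr et al. [CFLP00]. Suppose that a closed convex set $K$ lies in a known ball, and that we have a routine which either accepts a given point or separates it from $K$. For any $\nu>0$, the central-cut method reaches an accepted point or certifies that $K$ has volume at most $\nu$. It runs in oracle time polynomial in the dimension and in the encoding lengths of $\nu$ and the radius [GLS88, Section 3.2].

**THEOREM 6.1.** *There is a deterministic polynomial-time algorithm with performance guarantee 5 for triangular penalties, and 3 for closed penalties.*

*Proof.* For an integer $B\ge0$, let
$$K_B=\{x\in[0,2]^E:\ c\cdot x+g(x)\le B+1/6\}.$$
A point outside the cube is separated by a facet of the cube. For a point $x$ inside it, compute $\sigma$ by Lemma 6.1, and accept $x$ if $c\cdot x+g_\sigma(x)\le B+1/6$. If this linear inequality fails, it separates $x$ from $K_B$ or shows that $K_B$ is empty. An accepted point gives a solution of value at most $(2\kappa+1)B+5/6$, and hence, by integrality, at most $(2\kappa+1)B$.

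Suppose $B\ge\mathrm{OPT}$. As $g$ is nonincreasing, $K_B$ contains the cube $x^*+[0,\beta]^E$, where $\beta=1/(6+6c(E))$. The ellipsoid method with $\nu=\beta^{|E|}/2$ must then reach an accepted point.

Now run binary search over $0\le B\le\pi(\mathcal C(\emptyset))$. It finds a successful $B$ such that either $B=0$ or the run for $B-1$ failed. In both cases $B\le\mathrm{OPT}$. ∎

## 7 Trees

Let $G$ be a tree, rooted arbitrarily. For a closed penalty, the solution $E\setminus X$ has value $c(E\setminus X)+\pi(\{S_e:e\in X\})$. This is a submodular function of $X$, so it can be minimized exactly. Section 8 shows that exact minimization is impossible for triangular penalties. A local-ratio procedure in the style of [BE85] comes close to the best possible factor.

**THEOREM 7.1.** *For triangular penalties on trees, there is a deterministic polynomial-time algorithm with performance guarantee $2/(1-e^{-2})<2.32$.*

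*Proof.* Start at time 0 with $X=E$. Each $e\in X$ receives payment at rate $m_e$, the price of $S_e$ in $\sigma(G,X)$. When an edge has received its full cost, remove it from $X$ and recompute the prices. If all rates are zero, $X$ stays fixed from then on. At most $n$ solutions $E\setminus X$ occur, and we return the best one. Let $A$ be its value.

Let $p(\tau)$ be the penalty of the solution at time $\tau$, and let $\Gamma(\tau)=\int_0^\tau p(s)\,ds$. The payment rates sum to at most $p(\tau)$, so the edges bought by time $\tau$ cost at most $\Gamma(\tau)$. Hence $A\le\Gamma(\tau)+\Gamma'(\tau)$ at all but finitely many times. Multiplying by $e^\tau$ and integrating over $[0,2]$ gives $\Gamma(2)\ge(1-e^{-2})A$.

Since $\delta(S_e)=\{e\}$, Lemma 4.1 gives
$$p(\tau)\le\pi(\mathcal C(F^*))+2\sum_{e\in X\cap F^*}m_e$$
at every time. No edge receives more than its cost, so integrating over $[0,2]$ yields $\Gamma(2)\le2\pi(\mathcal C(F^*))+2c(F^*)=2\cdot\mathrm{OPT}$. ∎

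## 8 Lower bounds

We hide a cheap solution in a random penalty, and flatten the penalty near its typical values so that queries reveal nothing. This general method is familiar from submodular optimization [FMV11, SF11]. Here the hidden object is a coloring of a deep tree, and the flattening has to preserve the triangle inequality.

**8.1 The construction.** Fix $d\in\{1,3\}$ and positive integers $h$ and $D$. Put $q=2^d-1$ and $\eta=1/(h+1)$. Let $T$ be the complete rooted tree of depth $h$ in which each internal node has $qD$ children. These children are divided into $D$ *groups* of size $q$, and the children in each group are labeled by the nonzero vectors of $\mathbb F_2^d$.

An edge $e$ of $T$ whose lower end has depth $i$ gets weight $w_e=(qD)^{-i}$. This is the probability that a uniformly random root-to-leaf path $\ell$ contains $e$. The weight of a group is the common weight of its $q$ edges. The edge weights sum to $h$, and the group weights sum to $h/q$.

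The graph $G$ contains the nodes of $T$ but none of its edges. For each group we add a *gadget* with $q$ new vertices, labeled by the nonzero $u\in\mathbb F_2^d$. Vertex $u$ is joined to the parent of the group and to the $2^{d-1}$ children whose label $v$ has $\langle u,v\rangle=1$. Each of these edges costs the weight of the group. For $d=1$, the graph $G$ is a tree. For $d=3$, the gadget is Skutella's gap example for Steiner tree relaxations (see [KPT11]).

Independently for each group, choose a uniform $u^*\in\mathbb F_2^d$, possibly zero. Color the edge of $T$ above the child labeled $v$ *blue* if $\langle u^*,v\rangle=1$, and *red* otherwise. Along any root-to-leaf path, the colors are independent and uniform. Given the coloring, define for $Z\subseteq E(T)$
$$N(Z)=\Pr_\ell[Z\cap\ell\text{ has an odd number of red edges}]+\Pr_\ell[Z\cap\ell\text{ has an odd number of blue edges}].$$
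Then $N(X\triangle Y)\le N(X)+N(Y)$. Let $\operatorname{top}(Z)$ be the set of edges of $Z$ with no other edge of $Z$ above them. Let $Z_e$ be the set of edges of $Z$ equal to or below $e$. Note that $N(Z)=\sum_{e\in\operatorname{top}(Z)}N(Z_e)$.

Let $\psi(s)$ be the median of $s+2\eta$, $1+3\eta$, and $s+4\eta$. This function is nondecreasing and 1-Lipschitz, and it equals $1+3\eta$ when $|s-1|\le\eta$. Define
$$\|Z\|=\sum_{e\in\operatorname{top}(Z)}w_e\,\psi\big(N(Z_e)/w_e\big).$$
Then
$$N(Z)+2\eta\,w(\operatorname{top}(Z))\ \le\ \|Z\|\ \le\ N(Z)+4\eta\,w(\operatorname{top}(Z)).\tag{8.1}$$

For $S\subseteq V(G)$, let $\delta_T(S)$ be the set of edges of $T$ with exactly one end in $S$. We compare the additive penalties given by
$$\rho(S)=(q+d)\,\|\delta_T(S)\|,\qquad\bar\rho(S)=(q+d)(1+3\eta)\,w(\operatorname{top}(\delta_T(S))).$$
The second does not depend on the coloring. All costs and penalties become integers after multiplication by $(h+1)(qD)^h$.

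**LEMMA 8.1.** *The functions $\rho$ and $\bar\rho$ are symmetric and satisfy (2.3).*

*Proof.* Symmetry is clear. For disjoint $A$ and $B$, each of the sets $\delta_T(A)$, $\delta_T(B)$, $\delta_T(A\cup B)$ is the symmetric difference of the other two. So it suffices to prove subadditivity under symmetric differences. This holds for $w(\operatorname{top}(Z))$, which is the probability that $\ell$ meets $Z$.

Now let $Z=X\triangle Y$. Each of $\|X\|$, $\|Y\|$, $\|Z\|$ is the sum, over $e\in\operatorname{top}(X\cup Y)$, of the corresponding value for $X_e$, $Y_e$, $Z_e$. We may therefore assume that $\operatorname{top}(X\cup Y)=\{e\}$ and $e\in X$.

If $e\notin Y$, then $\operatorname{top}(Z)=\operatorname{top}(X)=\{e\}$. Since $\psi$ is nondecreasing and 1-Lipschitz,
$$\|Z\|\le\|X\|+N(Y)\le\|X\|+\|Y\|.$$
If $e\in Y$, then $\operatorname{top}(X)=\operatorname{top}(Y)=\{e\}$ and $w(\operatorname{top}(Z))\le w_e$. By (8.1),
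$$\|Z\|\le N(X)+N(Y)+4\eta w_e\le\|X\|+\|Y\|.\qquad∎$$

**8.2 Queries do not reveal the coloring.**

**LEMMA 8.2.** *For every fixed $S\subseteq V(G)$, we have $\Pr[\rho(S)\ne\bar\rho(S)]\le2n\exp(-\eta^2D/2)$.*

*Proof.* Let $Z=\delta_T(S)$ and $e\in\operatorname{top}(Z)$. By a union bound over $e$, it suffices to show that $|N(Z_e)/w_e-1|>\eta$ has probability at most $2\exp(-\eta^2D/2)$. If $e$ ends in a leaf, the ratio is exactly 1. Otherwise, condition on the color of $e$.

For a root-to-leaf path $\ell$ through $e$, let $n_\ell$ be the number of colors that occur an odd number of times in $Z_e\cap\ell$. Then $N(Z_e)/w_e$ is the average of the $n_\ell$. If $|Z_e\cap\ell|$ is odd, then $n_\ell=1$. If it is even, then $Z_e\cap\ell$ contains an edge strictly below $e$, so $n_\ell$ is equally likely to be 0 or 2.

Sort these paths by which of the $D$ groups directly below $e$ they enter. This writes $N(Z_e)/w_e$ as the average of $D$ independent variables, each in $[0,2]$ and with mean 1. Hoeffding's inequality gives the bound. ∎

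**8.3 The gap.**

**LEMMA 8.3.** *Under $\bar\rho$, every $F\subseteq E(G)$ has value at least $(q+d)h/q$.*

*Proof.* Consider a group of weight $w$. Suppose first that $F$ connects all its children to their parent. The gadgets are joined at cut vertices in a tree-like way, so these connections lie inside the gadget. Thus $F$ contains a tree in the gadget that spans the parent, the $q$ children, and a set $U$ of new vertices. Each child has a neighbor in $U$, so no nonzero vector is orthogonal to all of $U$. Hence $|U|\ge d$, and the tree costs at least $(q+d)w$.

Suppose instead that some child $v$ is not connected to its parent. Every path in $G$ from $v$ to a proper ancestor passes through the parent, so the component $C$ of $v$ contains no proper ancestor of $v$. The edge of $T$ above $v$ then lies in $\operatorname{top}(\delta_T(C))$, and it contributes at least $(q+d)w$ to $\bar\rho(C)$.

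Different groups account for different edges or different terms, and the group weights sum to $h/q$. ∎

**LEMMA 8.4.** *Under $\rho$, we have $\mathbb E[\mathrm{OPT}]\le(1/2+2^{-d})\,h+60$.*

*Proof.* In each gadget with $u^*\ne0$, buy all $2^{d-1}+1$ edges at the vertex $u^*$. The expected cost is
$$\frac hq\cdot\frac q{2^d}\cdot(2^{d-1}+1)=(1/2+2^{-d})\,h.$$

The unused new vertices are isolated and pay nothing. On the nodes of $T$, the components of this solution are the components of the blue edges. For each such component $C$, all edges of $\delta_T(C)$ are red.

If $C$ does not contain the root, then a root-to-leaf path meets $\delta_T(C)$ an odd number of times exactly when its leaf is in $C$. Moreover, $\operatorname{top}(\delta_T(C))$ is the single edge above $C$. Over all such components, the values $N(\delta_T(C))$ therefore sum to at most 1, and the weights of the top edges sum to at most $h$. The component of the root adds at most 1 to each sum. By (8.1), the penalty is at most
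$$(q+d)\big(2+4\eta(h+1)\big)=6(q+d)\le60.\qquad∎$$

**THEOREM 8.1.** *For every $\epsilon>0$ there is $\gamma>0$ with the following property. No randomized algorithm making $O(\exp(n^\gamma))$ value-oracle calls has expected performance guarantee $16/7-\epsilon$ on general graphs, or $2-\epsilon$ on trees. This holds even for additive penalties in which $\rho$ is symmetric and subadditive on disjoint sets.*

*Proof.* Fix $d$ and $h$, and let $D$ grow. Then $n=\Theta(D^h)$. Put $\gamma=1/(2h)$.

Fix the random bits of the algorithm and run it on $\bar\rho$. List the members of all the subpartitions it queries, together with the components of its output. This list has $O(n\exp(n^\gamma))=\exp(O(\sqrt D))$ sets and does not depend on the coloring. By Lemma 8.2, with probability $1-o(1)$ the functions $\rho$ and $\bar\rho$ agree on the whole list. In that case the algorithm returns the same solution on $\rho$, and this solution has the same value under both penalties.

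Average over the coloring and the random bits. By Lemmas 8.3 and 8.4, any performance guarantee $\alpha$ satisfies
$$\alpha\ \ge\ (1-o(1))\,\frac{(q+d)\,h/q}{(1/2+2^{-d})\,h+60}.$$
As $h$ grows, the fraction tends to $(10/7)/(5/8)=16/7$ for $d=3$. It tends to 2 for $d=1$, where $G$ is a tree. Choosing $h$ large in terms of $\epsilon$ completes the proof. ∎

The best factor achievable with polynomially many oracle calls thus lies in $[16/7,\,5]$ for general graphs and in $[2,\,2.32]$ for trees. We have not determined either value exactly.
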